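\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SIP}{\mathbf{SIP}}
\newcommand{\SIPp}{\mathbf{SIP}\text{-}\mathbf{perturb}}

\title{A sharp Cheeger inequality for the $\theta$-balanced cut and\\
the approximation ratio of the simple inverse power method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shao and Yang introduced the $\theta$-balanced cut $h_\theta$ and the simple inverse power ($\SIP$) method, and asked whether the method has an approximation ratio. We answer this for Cheeger cut, where vertices are weighted by their degrees. We first bound the spectral gap by the whole curve $\theta\mapsto h_\theta$,
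\[
\lambda_2\ \ge\ 1-\int_0^1\sqrt{1-(\partial_\theta h_\theta)^2}\,\mathrm d\theta ,
\]
and give a version for every $p$-Laplacian. Conversely, every concave nondecreasing $f$ with $0\le f(\theta)\le\min\{\theta,\frac12\}$ is the limit of the curves of simple regular graphs along which these bounds become equalities, for all $p$ at once. Started from the second eigenvector, as proposed, $\SIP$ and $\SIPp$ have worst-case ratio $\Theta(n^2)$ on unweighted graphs, whatever the subgradients, the values of $\theta$ and the number of rounds. Started from the best sweep cut, they return at most $2\sqrt{h(1-h)}$ when the optimum is $h\le\frac12$. On weighted graphs this bound is asymptotically attained by $\SIP$ for every $0<h<(2-\sqrt3)/4$, and by $\SIPp$ when $h$ is small in terms of the number of rounds and the least $\theta$ used.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $G=(V,E,w)$ be a connected undirected graph with $n$ vertices, positive edge weights $w_{ij}$ and degrees $d_i$. Write $\vol(S)=\sum_{i\in S}d_i$ and $e=\vol(V)$, and let $|E(S,S')|$ be the total weight of the edges between $S$ and $S'$. The Cheeger cut problem is
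\begin{equation}\label{eq:h}
h(G)=\min_{\emptyset\ne S\subsetneq V}\frac{|E(S,S^c)|}{\min\{\vol(S),\vol(S^c)\}}.
\end{equation}
Shao and Yang \cite{SY} placed it at the end $\theta=1$ of the family of $\theta$-balanced cut problems
\begin{equation}\label{eq:htheta}
h_\theta(G)=\min_{\text{nonconstant }\vec x\in\mathbb R^n}T_\theta(\vec x),\qquad
T_\theta(\vec x)=\frac{F_\theta(\vec x)}{N(\vec x)},\qquad \theta\in[0,1],
\end{equation}
where $F_\theta(\vec x)=\theta e\|\vec x\|_\infty+(1-\theta)\|\vec x\|_{1,d}-I^+(\vec x)$ and
\[
\|\vec x\|_{1,d}=\sum_i d_i|x_i|,\qquad
I^+(\vec x)=\sum_{\{i,j\}\in E}w_{ij}|x_i+x_j|,\qquad
N(\vec x)=\min_{c\in\mathbb R}\sum_i d_i|x_i-c|.
\]
They showed that the minimum is attained at a \emph{ternary} vector, one with entries in $\{-1,0,1\}$. If a nonzero ternary $\vec x$ equals $1,-1,0$ on $V_1,V_2,V_0$, respectively, then
\begin{equation}\label{eq:ternary}
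F_\theta(\vec x)=\theta\,\vol(V_0)+2|E(V_1,V_2)|,\qquad
N(\vec x)=\sum_{j=1,2}\min\{\vol(V_j),\vol(V_j^c)\}.
\end{equation}
Thus $\theta$ is the price of leaving a unit of volume unassigned. Their method $\SIP_\theta$, a relative of the inverse power method of Hein and B\"uhler \cite{HB}, repeats the step
\begin{subequations}\label{eq:step}
\begin{align}
r^k&=T_\theta(\vec x^k),\\
\vec s^k&\in\partial I^+(\vec x^k)+r^k\,\partial N(\vec x^k),\\
\vec x^{k+1}&\in\operatorname*{argmin}_{\|\vec y\|_1\le1}
\big\{\theta e\|\vec y\|_\infty+(1-\theta)\|\vec y\|_{1,d}-\langle\vec y,\vec s^k\rangle\big\},\label{eq:inner}
\end{align}
\end{subequations}
where the minimizer is chosen to be a multiple of a nonconstant ternary vector. The case $\theta=1$ is $\SIP$. With $J$ rounds, $\SIPp$ runs $\SIP$, then $J$ times runs some $\SIP_\theta$ followed by $\SIP$, and keeps the best output of $\SIP$. The initial vector in \cite{SY} is an eigenvector for the second eigenvalue $\lambda_2$ of the normalized Laplacian. That paper observes that $h_\theta$ rises from $0$ to $h$, analyzes local convergence, and ends by asking whether the method has an approximation ratio.

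We begin by determining what $\lambda_2$ can guarantee about the problems \eqref{eq:htheta}. Call $f:[0,1]\to\mathbb R$ a \emph{profile} if it is concave and nondecreasing with $0\le f(\theta)\le\theta$. The curve $h_\bullet(G):\theta\mapsto h_\theta(G)$ is a profile. For $p\ge1$ let
\[
\lambda^{(p)}(G)=\min_{\text{nonconstant }\vec y}R_p(\vec y),\qquad
R_p(\vec y)=\frac{\sum_{\{i,j\}\in E}w_{ij}|y_i-y_j|^p}{\min_c\sum_i d_i|y_i-c|^p},
\]
be the second eigenvalue of the normalized $p$-Laplacian, so that $\lambda^{(2)}=\lambda_2$. We prove that
\begin{equation}\label{eq:main}
\lambda^{(p)}(G)\ge\Lambda_p(h_\bullet(G)),
\end{equation}
where
\[
\Lambda_p(f)=\int_0^1\phi_p(f'(\theta))\,\mathrm d\theta,\qquad
\phi_p(a)=\tfrac12\big((1+a)^{1/p}-(1-a)^{1/p}\big)^p .
\]
In particular $\phi_1(a)=a$ and $\phi_2(a)=1-\sqrt{1-a^2}$. We then show that the limits of the curves $h_\bullet$ of large regular graphs are exactly the profiles with $f(1)\le\frac12$, and that each of them is approached by simple regular graphs for which \eqref{eq:main} becomes an equality for every $p$. On large regular graphs, therefore, the curve obeys no further constraint in the limit, and no continuous functional of it gives a better eigenvalue bound. This is our first contribution.

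By Jensen's inequality, \eqref{eq:main} contains the Cheeger inequality $\lambda_2\ge1-\sqrt{1-h^2}$ \cite{Chung}, whose analogue for infinite graphs is an equality on regular trees \cite{Mohar}. It also strengthens the bound $\lambda^{(p)}\ge2^{p-1}(h/p)^p$ of \cite{Amg,BH,KM}. Refinements for $p=2$ have a long history. Kwok, Lau and Lee \cite{KLL} combine edge and vertex expansion. Makarychev, Makarychev, Shan and Vijayaraghavan \cite{MMSV} round with two thresholds to find cuts with a buffer, and their result already gives the order $h_\theta=O(\sqrt{\theta\lambda_2})$. The closest work is that of Montenegro \cite{Mon}, who applies majorization to the evolving sets of Morris and Peres \cite{MP} and obtains edge, vertex and mixed bounds that are sharp on particular chains. We use both two-threshold rounding and majorization, and we do not claim that \eqref{eq:main} dominates the general evolving set bound at $p=2$. What is new is the exact dependence on the curve $h_\bullet$, its validity for all $p$, and the extremal graphs for every curve.

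We next answer the question of Shao and Yang. From the second eigenvector there is no useful guarantee: on certain simple regular graphs with $h(G)\le72/n^2$, no sequence of steps \eqref{eq:step} reaches a cut of value below $1/14$, even if $\theta$ changes at every step. The natural remedy, used in \cite{HB} for the inverse power method, is to start from the best threshold cut of the eigenvector. The classical Cheeger inequalities then give
\begin{equation}\label{eq:ratio}
\frac{\text{output}}{h(G)}\le2\sqrt{\frac{1-h(G)}{h(G)}}\qquad\text{if }h(G)\le\tfrac12 .
\end{equation}
Using our extremal graphs, we show that the iteration adds nothing to this in the worst case. On weighted graphs, \eqref{eq:ratio} is asymptotically attained by $\SIP$ at every $0<h<(2-\sqrt3)/4$. It is also attained by $\SIPp$ with $J$ rounds and parameters $\theta\ge\theta_0$, provided $4\sqrt{h(1-h)}<\theta_0^J$. Lower bounds for eigenvector rounding alone go back to Guattery and Miller \cite{GM}; see also \cite{Sweeps}. Ours survive the subsequent iteration under every choice of subgradients. This is our second contribution.

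Section~\ref{sec:bound} proves \eqref{eq:main}, Section~\ref{sec:extremal} constructs the extremal graphs, Section~\ref{sec:ratio} treats the algorithms, and Section~\ref{sec:conclusion} concludes. All our examples have constant degree $d$. On such graphs the Sparsest cut objective of \cite{SY} is $d$ times the Cheeger objective and the iterates are the same, so the lower bounds on ratios hold for Sparsest cut too. We write $t_+=\max\{t,0\}$. A \emph{second eigenvector} is an eigenvector of the random walk Laplacian for $\lambda_2$, and we use the standard bound $\lambda_2\le2h$ \cite{Chung}.

\section{Spectral bounds for the $\theta$-balanced cut}\label{sec:bound}

A \emph{sweep vector} of a nonconstant $\vec y$ is a nonconstant vector $(\psi(y_i))_{i\in V}$, where $\psi:\mathbb R\to\{-1,0,1\}$ is monotone. There are $O(n^2)$ of them. Let $\hat h_\theta(\vec y)$ be the least value of $T_\theta$ among them, so that $\hat h_\theta(\vec y)\ge h_\theta(G)$. Since $F_1\ge|E(V_1,V_1^c)|+|E(V_2,V_2^c)|$, the number $\hat h_1(\vec y)$ is the value of the usual best threshold cut.

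Both $h_\bullet(G)$ and $\hat h_\bullet(\vec y)$ are profiles. Indeed, by \eqref{eq:ternary} they are minima of nonnegative nondecreasing affine functions, and setting the side of smaller volume of a threshold cut to zero gives a sweep vector of value $\theta$.

A profile $f$ has a nonincreasing derivative with values in $[0,1]$. Hence, for $a,\theta\in[0,1]$,
\begin{equation}\label{eq:conj}
f^*(a):=\max_{0\le t\le1}\{f(t)-at\}=\int_0^1(f'(t)-a)_+\,\mathrm dt,\qquad
f(\theta)=\min_{0\le a\le1}\{f^*(a)+a\theta\}.
\end{equation}
We need two lemmas. The first is a standard majorization argument.

\begin{lemma}\label{lem:major}
Let $f$ be a profile, and let $\xi$ be a random variable in $[0,1]$ with $\E(\xi-a)_+\ge f^*(a)$ for all $a\in[0,1]$. Then $\E\phi_p(\xi)\ge\Lambda_p(f)$ for all $p\ge1$. Moreover, $\Lambda_p$ is nondecreasing on profiles and continuous under their uniform convergence.
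\end{lemma}

\begin{proof}
The function $(s,t)\mapsto|s^{1/p}-t^{1/p}|^p$ on $[0,\infty)^2$ is homogeneous of degree one. It is subadditive by the reverse triangle inequality in $\ell^p$, and hence convex. So $\phi_p$ is continuous, convex and nonnegative, with $\phi_p(0)=0$. Its piecewise linear interpolants converge to it uniformly and are nonnegative combinations of the functions $t\mapsto(t-a)_+$. The first claim now follows from \eqref{eq:conj}.

If $g\ge f$ is a profile, apply this claim to the value of $g'$ at a uniform random point to get $\Lambda_p(g)\ge\Lambda_p(f)$. Finally, if concave functions converge, their derivatives converge almost everywhere, and dominated convergence gives continuity.
\end{proof}

For a nonzero $\vec u\ge0$, choose the edge $\{i,j\}$ with probability $w_{ij}(u_i+u_j)/\|\vec u\|_{1,d}$, and let $\xi_{\vec u}=|u_i-u_j|/(u_i+u_j)$. The definition of $\phi_p$ gives
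\begin{equation}\label{eq:energy}
\E\phi_p(\xi_{\vec u})=\frac1{\|\vec u\|_{1,d}}\sum_{\{i,j\}\in E}w_{ij}\big|u_i^{1/p}-u_j^{1/p}\big|^p .
\end{equation}

\begin{lemma}\label{lem:coarea}
If $\vec u\ge0$ is nonzero and its support has volume at most $e/2$, then
\[
\E(\xi_{\vec u}-a)_+\ge\hat h_\theta(\vec u)-a\theta\qquad\text{for all }a,\theta\in[0,1].
\]
\end{lemma}

\begin{proof}
For $t>0$ let $A_t=\{i:(1-a)u_i>t\}$ and $C_t=\{i:(1+a)u_i>t\}$. Then $A_t\subseteq C_t$ and $\vol(C_t)\le e/2$. If $C_t\neq\emptyset$, the pair $(V_1,V_2)=(A_t,C_t^c)$ defines a sweep vector of $\vec u$. Whether or not $C_t$ is empty, we obtain
\[
\theta\big(\vol(C_t)-\vol(A_t)\big)+2|E(A_t,C_t^c)|\ge\hat h_\theta(\vec u)\big(\vol(A_t)+\vol(C_t)\big).
\]
Integrate over $t>0$. The volumes of $A_t$ and $C_t$ integrate to $(1-a)\|\vec u\|_{1,d}$ and $(1+a)\|\vec u\|_{1,d}$. An edge with $u_i\ge u_j$ joins $A_t$ to $C_t^c$ exactly when $(1+a)u_j\le t<(1-a)u_i$. Therefore
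\[
2a\theta\|\vec u\|_{1,d}+2\sum_{\{i,j\}\in E}w_{ij}\big(|u_i-u_j|-a(u_i+u_j)\big)_+\ge2\hat h_\theta(\vec u)\|\vec u\|_{1,d}.
\]
Dividing by $2\|\vec u\|_{1,d}$ gives the claim.
\end{proof}

We can now prove \eqref{eq:main} in a form that also applies to sweep vectors.

\begin{theorem}[Cheeger inequality along the curve]\label{thm:cheeger}
For every $p\ge1$ and every nonconstant $\vec y$,
\[
R_p(\vec y)\ge\Lambda_p(\hat h_\bullet(\vec y))\ge\Lambda_p(h_\bullet(G)).
\]
\end{theorem}

\begin{proof}
Put $f=\hat h_\bullet(\vec y)$. Adding a constant to $\vec y$ changes neither $R_p(\vec y)$ nor $f$, so we may assume that $\{i:y_i>0\}$ and $\{i:y_i<0\}$ both have volume at most $e/2$. Let $\vec g$ be the positive or the negative part of $\vec y$, and put $u_i=g_i^p$. If $\vec u\ne\vec0$, every sweep vector of $\vec u$ is a sweep vector of $\vec y$, so Lemma~\ref{lem:coarea} gives $\E(\xi_{\vec u}-a)_+\ge f^*(a)$. Lemma~\ref{lem:major} and \eqref{eq:energy} yield
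\[
\sum_{\{i,j\}\in E}w_{ij}|g_i-g_j|^p\ge\Lambda_p(f)\sum_i d_ig_i^p ,
\]
which also holds if $\vec g=\vec0$. Add these inequalities for the two parts. On each edge the two differences $|g_i-g_j|$ sum to $|y_i-y_j|$, so their $p$-th powers sum to at most $|y_i-y_j|^p$. As $\sum_i d_i|y_i|^p\ge\min_c\sum_i d_i|y_i-c|^p$, the first inequality follows. The second is the monotonicity of $\Lambda_p$.
\end{proof}

For $\theta>0$, Jensen's inequality on $[0,\theta]$ gives $\Lambda_p(f)\ge\theta\,\phi_p(f(\theta)/\theta)$. For a second eigenvector $\vec y$ we thus have $\lambda_2\ge\theta-(\theta^2-\hat h_\theta(\vec y)^2)^{1/2}$, and so
\begin{equation}\label{eq:single}
h_\theta(G)\le\hat h_\theta(\vec y)\le\sqrt{\lambda_2(2\theta-\lambda_2)}\qquad\text{whenever }\lambda_2\le\theta .
\end{equation}

\section{Extremal graphs}\label{sec:extremal}

Throughout this section, $f$ is a profile with $f(1)\le\frac12$, and we put
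\[
\kappa=\kappa(\theta)=\min\{\theta,\tfrac12\},
\]
so that $f\le\kappa$. For an integer $m\ge3$, let $\bar a_j$ be the average slope of $f$ on $[\frac{j-1}m,\frac jm]$ and put $a_j=\lfloor(m-1)\bar a_j\rfloor/m$. Then $1>a_1\ge\dots\ge a_m\ge0$. Let $f_m$ be the profile with slope $a_j$ on the $j$-th interval. We have $f_m\le f$, and $f_m\to f$ uniformly.

\subsection{Construction}

The graph has two parts. A layered part grows in $m$ directions, at a rate set by $a_j$ in direction $j$, and it determines the curve. A much larger expander receives its boundary edges. Let
\[
d=2m^2,\qquad q_j^\pm=m(1\pm a_j),
\]
and note that the $q_j^\pm$ are positive integers.

\medskip\noindent$\bullet$ The layered part.

For each $z\in Z=\{1,\dots,m\}^m$ take a set $Q_z$ of $n_z=n_0\prod_j(q_j^+/q_j^-)^{z_j}$ vertices, where $n_0$ is chosen so that every $n_z$ is an integer divisible by all $q_j^\pm$. Let $\vec e_j$ be the $j$-th unit vector. If $z,z+\vec e_j\in Z$, then $n_z/q_j^-=n_{z+\vec e_j}/q_j^+$. Join $Q_z$ to $Q_{z+\vec e_j}$ by this many disjoint complete bipartite graphs, each with $q_j^-$ vertices in $Q_z$ and $q_j^+$ in $Q_{z+\vec e_j}$. These edges have \emph{type} $j$, and for the analysis we orient them towards $Q_{z+\vec e_j}$.

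If $z_j=m$, give each vertex of $Q_z$ a further $q_j^+$ outgoing edges of type $j$ with a loose end. If $z_j=1$, give it $q_j^-$ incoming ones. Now every vertex has $q_j^+$ outgoing and $q_j^-$ incoming edges of each type $j$, so its degree is $d$. Let $Q$ consist of two disjoint copies of this structure, and let $2b$ be the total number of loose ends.

\medskip\noindent$\bullet$ The graph $G_m$.

Friedman's theorem \cite{Fri,Bor} states that, for fixed even $d\ge4$ and $\varepsilon>0$, a random simple $d$-regular graph on $\nu$ vertices has all nontrivial adjacency eigenvalues at most $2\sqrt{d-1}+\varepsilon$ in absolute value, with probability tending to one as $\nu\to\infty$. So for every large $\nu$ there is a simple $d$-regular graph $K$ on $\nu$ vertices whose nontrivial eigenvalues are at most $3m=\beta d$ in absolute value, where $\beta=3/(2m)$. Let $M$ be its adjacency matrix. For vertex sets $A,A'$ of densities $\alpha,\alpha'$, the expander mixing lemma and the inequality of arithmetic and geometric means give
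\begin{equation}\label{eq:mixing}
\frac{2\,\vec1_A^{\top}M\vec1_{A'}}{d\nu}\ge2\alpha\alpha'-\beta\big(\alpha(1-\alpha)+\alpha'(1-\alpha')\big).
\end{equation}
Delete a matching of $b$ edges from $K$, and attach one loose end to each of its $2b$ endpoints. The result $G_m$ is simple and $d$-regular. It is connected, because $K$ has edge expansion at least $(d-3m)/2>1$ and every vertex of $Q$ has a directed path to $K$.

We take $\nu\ge m|Q|$ so large that Lemmas~\ref{lem:free} and~\ref{lem:barrier} below hold. The required size depends only on $f$ and $m$.

\medskip\noindent$\bullet$ The doubled graph $\widetilde G_m$.

For Section~\ref{sec:ratio} we also need a weighted form of a $2$-lift \cite{BL}. Given $\eta\in(0,\frac12)$, let $\widetilde G_m$ have vertex set $V(G_m)\times\{0,1\}$. Each edge $\{i,j\}$ of $G_m$ gives the four edges $\{(i,\sigma),(j,\tau)\}$. If $i$ or $j$ lies in $Q$, all four have weight $\frac12$. Otherwise the weight is $\eta_{\sigma\tau}$, which is $1-\eta$ for $\sigma=\tau$ and $\eta$ for $\sigma\neq\tau$. All degrees are again $d$. Write $\widetilde Q=Q\times\{0,1\}$ and $\widetilde K=K\times\{0,1\}$. The \emph{lift} of a vector $\vec x$ on $G_m$ has the entry $x_i$ at both $(i,0)$ and $(i,1)$. Lifting doubles $F_\theta$ and $N$, so it preserves $T_\theta$.

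\subsection{Cut estimates}

A ternary vector on $\widetilde G_m$ is \emph{grounded}, with sign $c\in\{-1,1\}$, if it equals $c$ on at least half of $K\times\{0\}$ and on at least half of $K\times\{1\}$.

\begin{lemma}\label{lem:grounded}
If $\vec x$ is grounded with sign $c$, then for every $\theta\in[0,1]$,
\begin{equation}\label{eq:grounded}
F_\theta(\vec x)\ge f_m(\theta)\,d\sum_{i\in\widetilde Q}|x_i-c|+\Big(\kappa-\frac2m\Big)d\sum_{i\in\widetilde K}|x_i-c| .
\end{equation}
In particular, $T_\theta(\vec x)\ge f_m(\theta)-2/m$ if $\vec x$ is also nonconstant.
\end{lemma}

\begin{proof}
By symmetry let $c=-1$. We estimate the two parts separately and then account for the gluing.

Let $\vec x'$ equal $\vec x$ on $\widetilde Q$ and $-1$ on $\widetilde K$. Put $t_j=\min\{1,(m\theta-j+1)_+\}$, so that $\sum_jt_j=m\theta$ and $\sum_jt_ja_j=mf_m(\theta)$. The edges meeting $\widetilde Q$ inherit types and orientations from $G_m$. Send a flow $\omega$ along them, equal to $t_j$ times the edge weight on edges of type $j$. At each vertex of $\widetilde Q$, the sum of inflow and outflow is $\sum_jt_j(q_j^++q_j^-)=\theta d$, and the net outflow is $\sum_jt_j(q_j^+-q_j^-)=f_m(\theta)d$. Since $\vec x'+\vec1$ vanishes on $\widetilde K$,
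\begin{equation}\label{eq:flow}
f_m(\theta)\,d\sum_{i\in\widetilde Q}(x_i+1)=\sum_{i\to l}\omega_{il}(x_i'-x_l')\le F_\theta(\vec x').
\end{equation}
For the inequality, an edge with end values $1$ and $-1$ contributes at most twice its weight, the edges at a zero of $\vec x'$ contribute at most $\theta d$ in total, and all other edges contribute nothing.

Next, double the intact graph $K$ with the weights $\eta_{\sigma\tau}$, and let $F^K$ be the value of $F_\theta$ on that graph at the restriction of $\vec x$. Let $\alpha_+^\sigma,\alpha_0^\sigma,\alpha_-^\sigma$ be the densities of the values $1,0,-1$ in $K\times\{\sigma\}$. The matrix $(\eta_{\sigma\tau})$ is doubly stochastic and $\alpha_-^\tau\ge\frac12$, so \eqref{eq:mixing} gives
\begin{align}
\frac{F^K}{d\nu}
&\ge\sum_\sigma\theta\alpha_0^\sigma+\sum_{\sigma,\tau}\eta_{\sigma\tau}\Big(2\alpha_+^\sigma\alpha_-^\tau-\beta(\alpha_+^\sigma+1-\alpha_-^\tau)\Big)\notag\\
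&\ge\sum_\sigma\Big(\theta\alpha_0^\sigma+\alpha_+^\sigma-\beta(2\alpha_+^\sigma+\alpha_0^\sigma)\Big)
\ge\frac{\kappa-\beta}{\nu}\sum_{i\in\widetilde K}(x_i+1).\label{eq:ground}
\end{align}

Finally, compare $F_\theta(\vec x')+F^K$ with $F_\theta(\vec x)$. The volume terms agree. An edge counted in the former but not in the latter either joins $\widetilde Q$ to some $i\in\widetilde K$ with $x_i\neq-1$, or is a deleted edge at some $i\in\widetilde K$ with $x_i=1$. At each vertex of $\widetilde K$, the edges of either kind have total weight at most one. Hence
\[
F_\theta(\vec x)\ge F_\theta(\vec x')+F^K-2\sum_{i\in\widetilde K}(x_i+1).
\]
Together with \eqref{eq:flow}, \eqref{eq:ground} and $\beta+2/d\le2/m$, this proves \eqref{eq:grounded}. The last assertion follows from $f_m\le\kappa$, $N(\vec x)\le d\sum_i|x_i-c|$ and $T_\theta\ge0$.
\end{proof}

\begin{lemma}\label{lem:free}
Let $\nu$ be large. If $\vec x$ is a nonconstant ternary vector on $G_m$ whose lift is not grounded, then $T_\theta(\vec x)\ge\kappa-2/m$ for every $\theta\in[0,1]$.
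\end{lemma}

\begin{proof}
We may assume $\kappa>2/m$. The densities $\alpha_+,\alpha_0,\alpha_-$ of the values of $\vec x$ on $K$ satisfy $\alpha_\pm<\frac12$. Put $\rho=\max\{\alpha_0,1-\alpha_0\}\ge\frac12$. The identity
\[
\alpha_0+4\alpha_+\alpha_-=1-\alpha_0+(1-2\alpha_+)(1-2\alpha_-)
\]
shows that $\theta\alpha_0+2\alpha_+\alpha_-\ge\kappa(\alpha_0+4\alpha_+\alpha_-)\ge\kappa\rho$. By \eqref{eq:mixing}, $F_\theta(\vec x)\ge(\kappa-\beta)\rho d\nu-2b$. Also $N(\vec x)\le\|\vec x\|_{1,d}\le\rho d\nu+d|Q|$. Thus
\[
F_\theta(\vec x)-\Big(\kappa-\frac2m\Big)N(\vec x)\ge\frac{d\nu}{4m}-2b-d|Q|,
\]
which is nonnegative for large $\nu$.
\end{proof}

\subsection{Sharpness}

\begin{theorem}[every curve is extremal]\label{thm:sharp}
For every profile $f$ with $f(1)\le\frac12$, the connected simple regular graphs $G_m$ satisfy
\[
h_\bullet(G_m)\to f\ \text{ uniformly},\qquad
\lambda^{(p)}(G_m)\to\Lambda_p(f)\ \text{ for every }p\ge1 .
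\]
Conversely, any limit of the curves $h_\bullet$ of regular graphs with $n\to\infty$ is a profile with $f(1)\le\frac12$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:grounded} and~\ref{lem:free} give $h_\theta(G_m)\ge f_m(\theta)-2/m$.

For the upper bounds, let $\vec u$ equal $1/n_z$ on $Q_z$ in the first copy of the layered structure, and zero elsewhere. Then $\|\vec u\|_{1,d}=dm^m$. On the edges between $Q_z$ and $Q_{z+\vec e_j}$ we have $\xi_{\vec u}=a_j$, and the sum of $u_i+u_l$ over these edges $\{i,l\}$ is $q_j^++q_j^-=2m$. There are $(m-1)m^{m-1}$ such pairs of classes for each $j$. So the inner edges of each type have total probability $(m-1)/m^2$, and the remaining edges have probability $1/m$. It follows that
\[
\E(\xi_{\vec u}-a)_+\le f_m^*(a)+\frac1m,\qquad \E\phi_p(\xi_{\vec u})\le\Lambda_p(f_m)+\frac1m .
\]
The first inequality, Lemma~\ref{lem:coarea} and \eqref{eq:conj} give $h_\theta(G_m)\le f_m(\theta)+1/m$. This proves the uniform convergence.

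Let $\vec y$ equal $n_z^{-1/p}$ on $Q_z$ in the first copy, $-n_z^{-1/p}$ on $Q_z$ in the second copy, and zero on $K$. The function $c\mapsto\sum_i|y_i-c|^p$ is even and convex, so it is least at $c=0$. Then \eqref{eq:energy} gives $R_p(\vec y)=\E\phi_p(\xi_{\vec u})$. By Theorem~\ref{thm:cheeger},
\[
\Lambda_p(h_\bullet(G_m))\le\lambda^{(p)}(G_m)\le\Lambda_p(f_m)+\frac1m ,
\]
and both ends tend to $\Lambda_p(f)$ by Lemma~\ref{lem:major}.

For the converse, a limit of profiles is a profile. In a regular graph, a uniformly random set of $\lfloor n/2\rfloor$ vertices has expected value $\lceil n/2\rceil/(n-1)$ in \eqref{eq:h}, so $f(1)\le\frac12$.
\end{proof}

\begin{example}
Fix $0<\lambda\le\theta\le1$ with $c=\sqrt{\lambda(2\theta-\lambda)}\le\frac12$. The profile $f(t)=c\min\{t/\theta,1\}$ has $f(\theta)=c$ and $\Lambda_2(f)=\lambda$. So in this range the optimum itself asymptotically attains \eqref{eq:single}, and no algorithm for the $\theta$-balanced cut has a better continuous guarantee in terms of $\lambda_2$.
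\end{example}

\begin{example}
For $0<\varepsilon\le\frac12$ let $f(\theta)=\min\{\theta,\varepsilon\sqrt\theta\}$. Since $a^2/2\le\phi_2(a)\le a^2$, the bound $\theta\phi_2(f(\theta)/\theta)$ from any single $\theta$ is at most $\varepsilon^2$, whereas $\Lambda_2(f)\ge\frac14\varepsilon^2\log(1/\varepsilon)$. The whole curve can thus beat each of its points by an unbounded factor.
\end{example}

\section{Approximation ratio of the simple inverse power method}\label{sec:ratio}

We rescale iterates to be ternary, which does not affect \eqref{eq:step}. For $\theta\in(0,1]$, a \emph{$\theta$-step} from a nonconstant $\vec x$ sets $r=T_\theta(\vec x)$ and chooses any $\vec s=\vec u+r\vec v$ with $\vec u\in\partial I^+(\vec x)$ and $\vec v\in\partial N(\vec x)$. It returns any nonconstant ternary $\vec y$ such that $\vec y/\|\vec y\|_1$ minimizes
\[
L(\vec z)=\theta e\|\vec z\|_\infty+(1-\theta)\|\vec z\|_{1,d}-\langle\vec z,\vec s\rangle
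\]
over $\|\vec z\|_1\le1$. This covers the boundary-detected selection of \cite{SY} with all its random choices. We use the following elementary facts.
\begin{enumerate}
\item[(a)] $u_i=\sum_jw_{ij}\zeta_{ij}$, where $\zeta_{ij}\in[-1,1]$ is the sign of $x_i+x_j$ whenever this sum is nonzero.
\item[(b)] $\langle\vec z,\vec v\rangle\le N(\vec z)$ for all $\vec z$, with equality at $\vec z=\vec x$. In particular $|v_i|\le d_i$.
\item[(c)] $L(\vec y)\le L(\vec x)=0$ and $L\ge F_\theta-rN$. Hence $T_\theta(\vec y)\le T_\theta(\vec x)$.
\item[(d)] $y_is_i\ge0$ for all $i$, since otherwise changing the sign of $y_i$ would decrease $L$.
\end{enumerate}

\subsection{Starting from the second eigenvector}

In a connected unweighted graph every cut has value at most $1$, and $h(G)\ge2/e\ge2/n^2$. Any cut is therefore an $n^2/2$-approximation. The method does no better, up to a constant.

\begin{theorem}[$\SIPp$: no nontrivial ratio]\label{thm:trap}
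For every even $k\ge4$ there is a connected simple regular graph on $n=24k+2$ vertices with $h(G)\le72/n^2$ and the following property. Every vector $\vec x$ obtained from a second eigenvector by one or more $\theta$-steps, with an arbitrary $\theta\in(0,1]$ at each step, satisfies $T_1(\vec x)\ge1/14$.
\end{theorem}

\begin{proof}
Let $d=4k$. Take classes $C_1,\dots,C_5$ of sizes $d-1,\,2,\,2,\,d-1,\,d-1$, with union $S$. Make $C_1$ a clique and put a $(k-2)$-regular graph on $C_4$. Join $C_1$ to $C_2$ and $C_3$ to $C_4$ completely, $C_2$ to $C_3$ by a perfect matching, and $C_4$ to $C_5$ by a $3k$-regular bipartite graph. Take a mirror copy $S'=C_1'\cup\dots\cup C_5'$, and join $C_5$ to $C_5'$ by a $k$-regular bipartite graph. The graph is $d$-regular with $n=6d+2$. The set $C_1\cup C_2$ shows that $h\le2/(d(d+1))\le72/n^2$. Put
\[
\vec x^*=\vec1_S-\vec1_{S'},\qquad U=V\setminus(C_5\cup C_5').
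\]

First, we show that a second eigenvector has the signs of $\vec x^*$ or of $-\vec x^*$. The ten classes form an equitable partition, so the Laplacian preserves the vectors that are constant on classes, and also those that sum to zero on each class. Let $\vec g$ be of the second kind. The complete joins contribute at least $2\sum_Ug_i^2$ to $\sum_E(g_i-g_j)^2$. Choose perfect matchings between $C_4$ and $C_5$ and between $C_4'$ and $C_5'$, and let $\Sigma$ be their contribution. Then $\sum_{V\setminus U}g_i^2\le2\sum_Ug_i^2+2\Sigma$, so $\|\vec g\|_2^2\le2\sum_E(g_i-g_j)^2$. The eigenvalues of the second kind are thus at least $1/(2d)>4/(d(d+1))\ge\lambda_2$.

A second eigenvector is therefore constant on the classes, which form a path. On the nine successive differences of such a vector, the Laplacian acts by an irreducible tridiagonal matrix with negative off-diagonal entries, whose least eigenvalue is $\lambda_2$. By the Perron--Frobenius theorem, $\lambda_2$ is simple and its eigenvector is strictly monotone along the path. By mirror symmetry it is antisymmetric. Up to a global sign, it is positive on $S$ and negative on $S'$.

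Second, call $\vec x$ \emph{aligned} if $x_ix_i^*\ge0$ on $V$ and $x_ix_i^*>0$ on $U$. Zero is then a median, so $N(\vec x)=d\|\vec x\|_1$, and (b) forces $v_i=dx_i^*$ wherever $x_i\ne0$. If $\vec x$ is also ternary, then $V_0$ and both ends of each edge of $E(V_1,V_2)$ lie outside $U$. In that case
\begin{equation}\label{eq:half}
T_\theta(\vec x)\le\frac{\vol(V\setminus U)}{\vol(U)}=\frac{d-1}{2d+2}<\frac12 .
\end{equation}

Suppose $\vec x$ is aligned, and is either ternary or without zero entries. We claim that every $\theta$-step returns an aligned $\vec y$. By (a), $\zeta_{ij}=x_i^*$ on each edge meeting $U$. So $x_i^*s_i=(1+r)d$ for $i\in U$. For $i\notin U$ we have $x_i^*u_i\ge3k-k=d/2$. Hence $x_i^*s_i>0$, by $v_i=dx_i^*$ if $x_i\neq0$ and by \eqref{eq:half} if $x_i=0$. Now (d) gives $y_ix_i^*\ge0$ for all $i$.

Put $l_i=|s_i|-(1-\theta)d$. Then $l_i\le l^*:=(\theta+r)d$, with equality on $U$. If $Y$ is the support of $\vec y$, then
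\[
L\Big(\frac{\vec y}{\|\vec y\|_1}\Big)=\frac{\theta e-\sum_{i\in Y}l_i}{|Y|}>-l^* .
\]
Adding a vertex $i\in U\setminus Y$ with the sign $x_i^*$ would replace this value by a weighted average of itself and $-l^*$, which is smaller. So $U\subseteq Y$, and the claim holds.

By induction, every iterate after the first step is aligned and ternary. Each of the $k(d-1)$ edges between $C_5$ and $C_5'$ then lies in $E(V_1,V_2)$ or meets $V_0$. A vertex of $V_0$ meets $k$ of them and has volume $4k$. Hence $F_1\ge2k(d-1)$. As $N\le dn$, we get $T_1\ge(d-1)/(12d+4)\ge1/14$.
\end{proof}

\subsection{Starting from the best sweep vector}

A method has the \emph{sweep start} if it begins at a sweep vector of a second eigenvector with the least objective value. The objective is $T_\theta$ for $\SIP_\theta$, and $T_1$ for $\SIP$ and $\SIPp$. By (c) and Theorem~\ref{thm:cheeger}, the outputs of the methods $\SIP_\theta$ with the sweep start from $\vec y$ lie below the profile $\hat h_\bullet(\vec y)$, and
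\begin{equation}\label{eq:guarantee}
\Lambda_2(\hat h_\bullet(\vec y))\le\lambda_2\le2h(G).
\end{equation}
We show that the iteration can fail to improve on this profile while both inequalities are tight. The graph $\widetilde G_m$ has a good cut between its two sheets, but the next lemma keeps the iterates away from it.

\begin{lemma}\label{lem:barrier}
Let $\nu$ be large. If $\vec x$ is a nonconstant grounded vector on $\widetilde G_m$ and $T_\theta(\vec x)\le\kappa(\theta)-4/m$, then every $\theta$-step from $\vec x$ returns a grounded vector.
\end{lemma}

\begin{proof}
Let the sign be $-1$, and put $r=T_\theta(\vec x)\le\frac12$. From \eqref{eq:grounded} and $F_\theta(\vec x)=rN(\vec x)\le rd\sum_i(x_i+1)$ we get
\[
\frac2m\sum_{i\in\widetilde K}(x_i+1)\le r\sum_{i\in\widetilde Q}(x_i+1)\le|\widetilde Q| .
\]
Let $X$ consist of the vertices with $x_i\ne-1$ and their neighbors. Then $|X|\le(2d+1)(1+m/2)|\widetilde Q|$, a bound independent of $\nu$, $\eta$ and $\theta$.

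Let $\vec y$ be the result of the step. For $i\notin X$, facts (a) and (b) give $u_i=-d$ and $s_i<0$, so $y_i\in\{-1,0\}$ by (d). By (c),
\[
0\ge L(\vec y)=\sum_i\big(\theta d+(1-\theta)d|y_i|-y_iu_i\big)-r\langle\vec y,\vec v\rangle .
\]
Each term of the sum is nonnegative, and it equals $\theta d(y_i+1)$ for $i\notin X$. Also $\langle\vec y,\vec v\rangle\le N(\vec y)\le d\sum_i(y_i+1)$. Therefore
\[
(\theta-r)\sum_{i\notin X}(y_i+1)\le2r|X|\le|X| .
\]
Since $\theta-r\ge4/m$, at most $(1+m/4)|X|$ entries of $\vec y$ differ from $-1$. This is at most $\nu/2$ for large $\nu$.
\end{proof}

\begin{theorem}[$\SIP_\theta$: the guarantee is exact]\label{thm:exact}
Let $f$ be a profile with $f(1)\le\frac12$, and form the weighted graphs $\widetilde G_m$ with $\eta=\lambda_2(G_m)/2+1/m$. Then $2h(\widetilde G_m)\to\Lambda_2(f)$. For every $\theta$ with $f(\theta)<\min\{\theta,\frac12\}$, every run of $\SIP_\theta$ on $\widetilde G_m$ with the sweep start returns the value $f(\theta)+o(1)$ as $m\to\infty$.
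\end{theorem}

\begin{proof}
We have $\lambda_2(G_m)\to\Lambda_2(f)\le f(1)\le\frac12$, so $\eta<\frac12$ for large $m$. The Laplacian of $\widetilde G_m$ preserves the lifts, on which it has the spectrum of $G_m$. It also preserves the vectors that change sign between the sheets. On these, the adjacency operator is $1-2\eta$ times that of the subgraph of $G_m$ formed by the edges inside $K$, so the Laplacian eigenvalues are at least $2\eta>\lambda_2(G_m)$. Hence every second eigenvector of $\widetilde G_m$ is the lift of a second eigenvector $\vec y_m$ of $G_m$. The cut between the sheets has weight at most $\eta d\nu+d|Q|$, so
\[
\frac{\lambda_2(G_m)}2\le h(\widetilde G_m)\le\eta+\frac{|Q|}\nu\le\frac{\lambda_2(G_m)}2+\frac2m .
\]
This proves the first claim.

Next we show that $\hat h_\bullet(\vec y_m)\to f$ uniformly, for any choice of the $\vec y_m$. Profiles are $1$-Lipschitz, so it suffices to consider a uniform limit $g$ of a subsequence. Theorems~\ref{thm:cheeger} and~\ref{thm:sharp} give $g\ge f$ and $\Lambda_2(g)\le\Lambda_2(f)$. Taylor's formula and \eqref{eq:conj} give
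\[
\Lambda_2(g)-\Lambda_2(f)=\int_0^1\phi_2''(a)\big(g^*(a)-f^*(a)\big)\,\mathrm da .
\]
Here $\phi_2''>0$, and $g^*-f^*$ is continuous and nonnegative. So $g^*=f^*$, and $g=f$ by \eqref{eq:conj}.

The starting vector is therefore a lift of value $f(\theta)+o(1)$, which is at most $\kappa(\theta)-4/m$ for large $m$. It is grounded by Lemma~\ref{lem:free}. By (c) and Lemma~\ref{lem:barrier}, all later iterates are grounded and have no larger value. By Lemma~\ref{lem:grounded}, their values are at least $f_m(\theta)-2/m=f(\theta)-o(1)$.
\end{proof}

\begin{corollary}[$\SIP$ and $\SIPp$: exact ratio]\label{cor:exact}
Consider $\SIPp$ with the sweep start, $J\ge0$ rounds and parameters in $[\theta_0,1]$, where $\theta_0>0$. The case $J=0$ is $\SIP$.
\begin{enumerate}
\item If $h=h(G)\le\frac12$, the output has value at most $2\sqrt{h(1-h)}$.
\item If $0<h_0<\frac12$ and $4\sqrt{h_0(1-h_0)}<\theta_0^J$, there is a sequence of weighted graphs with $h\to h_0$ on which every run returns $2\sqrt{h_0(1-h_0)}+o(1)$. For $J=0$ the condition is $h_0<(2-\sqrt3)/4$.
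\end{enumerate}
\end{corollary}

\begin{proof}
The first part follows from (c), \eqref{eq:single} with $\theta=1$, and $\lambda_2\le2h\le1$.

For the second, put $a=2\sqrt{h_0(1-h_0)}<\theta_0^J/2$ and $f(\theta)=a\theta$. Then $\Lambda_2(f)=2h_0$, so the graphs of Theorem~\ref{thm:exact} have $h\to h_0$. As in its proof, the starting vector is grounded and has $T_1=a+o(1)$. On ternary vectors $\theta T_1\le T_\theta\le T_1$. By (c), each round therefore multiplies $T_1$ by at most $1/\theta_0$. Every step of a $\SIP$ phase starts at a value at most $a\theta_0^{-J}+o(1)$, where $a\theta_0^{-J}<\frac12$. Every step of a $\SIP_\theta$ phase starts at a value at most $a\theta_0^{1-J}+o(1)$, where $a\theta_0^{1-J}<\theta_0/2\le\kappa(\theta)$. For large $m$, Lemma~\ref{lem:barrier} thus applies at every step. All iterates are grounded, and Lemma~\ref{lem:grounded} gives $T_1\ge a-o(1)$ for each of them.
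\end{proof}

\section{Conclusions}\label{sec:conclusion}

The $\theta$-balanced cut was designed as a perturbation of an algorithm, but its curve also controls the second eigenvalue of every $p$-Laplacian. The bound \eqref{eq:main} is the best possible at each limiting curve of large regular graphs. For the algorithm, the worst case is decided by the initial vector. The ratio on unweighted graphs is $\Theta(n^2)$ from the second eigenvector. From its best sweep cut, the ratio on weighted graphs is $2\sqrt{(1-h)/h}$ in the range of Corollary~\ref{cor:exact}. For $\SIPp$ that range shrinks as the number of rounds grows, and we have not shown that the same ratio persists for unboundedly many rounds. Two further questions remain. What replaces \eqref{eq:main} for graphs of one fixed degree? Which profiles with $f(1)>\frac12$ occur for irregular graphs?

\end{document}
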